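# Subclassification Is Nearly Minimax under Every Rank Model for the Propensity Score

Claude

*Autonomous unpublished manuscript*

*Abstract:* Subclassification uses a propensity score model only to rank the units. We ask what this costs, and what can be done when the ranks are only partly known. Call a class of propensity scores a *rank model* if it is convex and closed under nondecreasing transformations. Assume bounded outcomes and strong overlap. Assume also that the covariate law is at most a constant multiple of a known law $Q$, under which some score in the model is continuously distributed. For every rank model and every such $Q$, we show that the minimax absolute error for the average treatment effect is $N^{-1/2}+\delta+W_N/N$, up to a factor $\exp\{O(\sqrt{\log N})\}$. Here $\delta$ bounds the misspecification of the model, and $W_N$ is a combinatorial width of the model under $Q$. Outcome-free subclassification weights, averaged over finitely many rankings, attain this rate up to the same factor. When the model is correct, the covariate law equals $Q$, and $W_N\asymp N^a$ with $1/2<a<1$, a factor of this form is exact. An example shows that knowledge of the covariate law can make the difference between root-$N$ estimation and inconsistency.

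## 1 Introduction

Inverse probability weights are sensitive to errors in the fitted propensity score, while subclassification (Rosenbaum and Rubin, 1984) is widely found to be more stable. Wang, Zhang, Richardson and Zhou (2016) attributed this to the use of ranks. They sorted units by a working score, formed as many subclasses as possible, and estimated the propensity score within each. Their root-$N$ theory for these weights assumes a correct working model, and their evidence for robustness is numerical. They asked how else subclasses might be formed and justified.

Their proposal raises a more basic question. An analyst who trusts only ranks will seldom trust all of them. The working score may omit a term, or may be comparable only within a hospital. There may also be several competing scores. How accurately can a causal effect be estimated from such partial information? Is subclassification still the right method, or could an estimator that uses the outcomes, or higher-order corrections, do much better?

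We answer these questions for all convex models that are invariant under recalibration of the score. A single quantity, the width $W_N$, determines the minimax rate up to a subpolynomial factor. No estimator improves on suitably ranked subclassification by a power of $N$. This remains true if the covariate law is known and the outcome regressions also belong to the model.

The main step is a duality. Either there is a random ranking along which every score in the model varies little, or the model contains many small sets on which the score can be changed independently. In the first case subclassification is accurate, and in the second no method is. The duality holds for each covariate law separately, with no condition on dimension or smoothness. To our knowledge, earlier theory for order-restricted propensity scores concerns a single ranking; see Section 3.4.

Section 2 introduces rank models. Section 3 gives the weights and the main results, and Section 4 applies them to a misspecified working score. Section 5 discusses limitations. Proofs are in the Supplementary Material.

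## 2 Background

### 2.1 The propensity score

We observe $N\ge2$ independent copies of $(X,Z,Y)$. The covariate $X$ takes values in a measurable space $\mathcal X$, the treatment $Z$ is binary, and $Y=Y(Z)$. Write $\pi(X)=pr(Z=1\mid X)$ and $b_z(X)=E\{Y(z)\mid X\}$. The target is $\Delta=E\{Y(1)-Y(0)\}$.

**Assumption 1.** $Z$ is independent of $\{Y(0),Y(1)\}$ given $X$. The potential outcomes lie in $[0,1]$, and $\epsilon\le\pi\le1-\epsilon$ for a constant $\epsilon\in(0,1/2)$.

### 2.2 Rank models

A *rank model* is a nonempty class $\mathcal M$ of measurable functions $\mathcal X\to[0,1]$ such that

- (R1) $G\circ f\in\mathcal M$ whenever $f\in\mathcal M$ and $G:[0,1]\to[0,1]$ is nondecreasing;
- (R2) $\mathcal M$ is convex.

Thus recalibrating a plausible score, or averaging two plausible scores, gives a plausible score. The nondecreasing functions of one working score form a rank model. So do the measurable functions that are monotone in any given partial order. This covers all the forms of partial information mentioned in Section 1.

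Let $\mathcal L=\{U:1_U\in\mathcal M\}$ be the family of *upper sets*. It contains $\emptyset$, $\mathcal X$, and $\{f>t\}$ for every $f\in\mathcal M$. It is closed under finite unions and intersections, as one sees by thresholding $(1_U+1_V)/2$. A finite-valued function into $[0,1]$ whose upper level sets lie in $\mathcal L$ is a convex combination of their indicators and zero, so it belongs to $\mathcal M$.

A *sunflower* consists of a core $U_0\in\mathcal L$ and finitely many petals $A_j$. The core and petals are pairwise disjoint, and $U_0\cup A_j\in\mathcal L$ for every $j$. Within the model, the score can be raised on any petal without affecting the others. For a probability law $Q$ on $\mathcal X$, define the *width*

$$
W_N=\sup_{\text{sunflowers}}\ \sum_j\min\{1,NQ(A_j)\}.
$$

Up to a factor of two, this is the largest expected number of petals that a sample from $Q$ can hit. The sunflower is chosen before the sample is drawn. We have $1\le W_N\le N$, and $W_n\le (n/N)W_N$ for $n\ge N$.

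### 2.3 The minimax risk

**Assumption 2.** Some $s_0\in\mathcal M$ has a continuous distribution under $Q$.

Fix $\Lambda\ge1$ and $\delta\in[0,1]$. Let $\mathcal P$ contain all distributions satisfying Assumption 1 and

$$
P_X\le\Lambda Q,\qquad \inf_{f\in\mathcal M}E|\pi(X)-f(X)|\le\delta .
$$

The outcome regressions are unrestricted. Put

$$
R_N=\inf_{\hat\Delta}\sup_{P\in\mathcal P}E|\hat\Delta-\Delta|,
$$

where the infimum is over all estimators, including randomized ones. Unless stated otherwise, the positive constants $c,C$ depend only on $\epsilon$ and $\Lambda$. In particular, $\mathcal M$, $Q$ and $\delta$ may vary with $N$.

## 3 Methodology

### 3.1 The subclassification weights

A *list* $\sigma$ is an ordering of the units that depends only on the covariates and on independent random numbers. For each arm $z$, cut the list immediately before every unit with $Z=z$. If the first piece has no such unit, merge it with the second. Each subclass then contains exactly one unit from arm $z$, and that unit receives the subclass size as its weight $w_i$. Define

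$$
\hat\Delta_\sigma=\frac1N\sum_{i=1}^N(2Z_i-1)w_iY_i .
$$

These are the finest subclassification weights for each arm, and amount to sequential hot deck imputation (Andridge and Little, 2010). They do not use the outcomes and are at least one. They sum to $N$ in each nonempty arm, so the Horvitz–Thompson and ratio estimators coincide.

We also consider the equal-size estimator $\hat\Delta_S$ studied by Wang et al. It cuts the list into $K$ subclasses whose sizes differ by at most one. We take the mean of an empty arm within a subclass to be zero.

Both estimators are controlled by variation along the list,

$$
T_\sigma(f)=\sum_{j=1}^{N-1}\big|f(X_{\sigma(j+1)})-f(X_{\sigma(j)})\big| .
$$

**Lemma 1.** *Under Assumption 1, for any list:*

*(i)* $E|\hat\Delta_\sigma-\Delta|\le C\big[N^{-1/2}+N^{-1}\min\{ET_\sigma(\pi),\,ET_\sigma(b_0)+ET_\sigma(b_1)\}\big]$.

*(ii) If $m=\lceil\epsilon^{-1}\log N\rceil\le N$ and $K=\lfloor N/m\rfloor$, then*

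$$
E|\hat\Delta_S-\Delta|\le C(\log N)^2\{N^{-1/2}+N^{-1}ET_\sigma(\pi)\}.
$$

### 3.2 Choice of the ranking

We need one list along which every member of $\mathcal M$ varies little in expectation. The next theorem determines how well this can be done. Sorting by a score always includes breaking ties with independent uniform variables.

**Theorem 1.** *Let $\mathcal M$ be a rank model, and draw $n\ge2$ covariates independently from $Q$.*

*(i) Every list satisfies $\sup_{f\in\mathcal M}ET_\sigma(f)\ge W_n/4-1/2$.*

*(ii) There are finite-valued scores $s_1,\dots,s_L\in\mathcal M$ and probabilities $q_1,\dots,q_L$ such that the lists $\sigma_l$ obtained by sorting on $s_l$ satisfy*

$$
\sup_{f\in\mathcal M}\ \sum_{l=1}^Lq_l\,ET_{\sigma_l}(f)\le 8W_n(1+\log n)^2 .
$$

Take these scores and probabilities for $n=\lceil2\Lambda N\rceil$. Sort the $N$ observed units by each score, and set

$$
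\hat\Delta_*=\sum_{l=1}^Lq_l\hat\Delta_{\sigma_l}.
$$

The averaged weights keep all the properties listed in Section 3.1. They do not depend on $\epsilon$ or $\delta$.

### 3.3 Minimax optimality

**Theorem 2.** *For every rank model $\mathcal M$ and every $Q$ satisfying Assumption 2,*

$$
c\Big\{\frac1{\sqrt N}+\delta+\frac{W_N}{N}e^{-C\sqrt{\log N}}\Big\}
\le R_N\le\sup_{P\in\mathcal P}E|\hat\Delta_*-\Delta|
\le C\Big\{\frac1{\sqrt N}+\delta+\frac{W_N}{N}(\log N)^2\Big\}.
$$

*The lower bound holds even if $P_X=Q$. When $\delta=0$, it holds even if in addition $b_0,b_1\in\mathcal M$. The upper bound also holds if the distance condition on $\pi$ is replaced by the same condition on both $b_0$ and $b_1$.*

Thus subclassification is minimax up to a factor $N^{o(1)}$, uniformly over rank models. It is minimax up to a constant when $W_N(\log N)^2\le\sqrt N$. For a correct model, the rate $N^{-1/2+o(1)}$ is attainable if and only if $W_N\le N^{1/2+o(1)}$.

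By Lemma 1(ii) and the same proof, the equal-size estimator averaged over the same rankings obeys the upper bound over $\mathcal P$ with an extra factor $(\log N)^2$. So it too is nearly minimax.

The exponential factor in the lower bound cannot be replaced by a power of $\log N$.

**Theorem 3.** *Fix $\mathcal M$ and $Q$ satisfying Assumption 2, and let $\Lambda=1$ and $\delta=0$. Suppose that $W_n\asymp n^a$ as $n\to\infty$, where $1/2<a<1$. Then there are $c_1,c_2>0$ such that, for all large $N$,*

$$
N^{a-1}e^{-c_1\sqrt{\log N}}\le R_N\le N^{a-1}e^{-c_2\sqrt{\log N}} .
$$

The estimator behind this upper bound exploits rare coincidences among units in very small subclasses. We use it to show sharpness and do not recommend it in practice.

### 3.4 Relation to earlier work

Isotonic regression on one fitted score has been used to construct weights and matches by Qin et al. (2019), Xu and Otsu (2022), and van der Laan et al. (2025). The corresponding rank model has width at most one plus the contribution of ties. Theorem 2 concerns partial rankings, for which the width can have any polynomial order up to $N$.

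Kallus (2020) and Armstrong and Kolesár (2021) optimize weights over convex classes of outcome regressions, conditionally on the covariates and treatments. Robins et al. (2009, 2017) study unconditional risk over Hölder classes. With a sufficiently regular covariate law, their higher-order estimators improve on first-order methods by a power of $N$. Theorem 2 rules out such a gain over subclassification in a rank model.

Our lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999). Zeng et al. (2024) applied this method to treatment effects with discrete covariates, and Aronow and Lopatto (2026) applied it to variance estimation under rough designs. Antichains give lower bounds in isotonic regression (Han et al., 2019).

Orderings with few crossings go back to Chazelle and Welzl (1989), who treated set systems of bounded dimension. Theorem 1 needs no dimension bound and is two-sided for each $Q$. For a partial order, Dilworth's (1950) theorem gives a simpler list. If at most $w$ observed units are pairwise incomparable, concatenating $w$ chains yields $T_\sigma(f)\le2w$. This list does not use $Q$, but its guarantee can be far from optimal, as we show next.

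## 4 Application to a misspecified working score

Let $X=(u,v)$, where $u\in[0,1]$ is a working score and $v$ contains $p\ge1$ further covariates. For $0<\rho\le1$, let $\mathcal M_\rho$ consist of the measurable $f$ with values in $[0,1]$ such that

$$
f(u,v)\le f(u',v')\quad\text{whenever}\quad u'-u\ge\rho\|v'-v\|_2 .
$$

This rank model contains $G\{u+g(v)\}$ for every nondecreasing link $G$ and every $\rho$-Lipschitz omitted term $g$.

**Proposition 1.**

*(i) Let $Q$ be uniform on $[0,1]^{1+p}$, and allow constants to depend on $p$. Then $W_N\asymp1+(N\rho)^{p/(p+1)}$. Divide the range of $v$ into $m^p$ equal cubes, where $m=\lceil(N\rho)^{1/(p+1)}\rceil$. List the cubes one after another, sorting by $u$ within each. The risk of $\hat\Delta_\sigma$ over $\mathcal P$ is at most*

$$
C\{N^{-1/2}+\delta+\rho(N\rho)^{-1/(p+1)}\}.
$$

*(ii) Under $Q$, let $u$ be uniform and independent of $v\sim N(0,I_p)$, with $p\ge\log_2N$. Then $cN\rho/\log N\le W_N\le C(1+N\rho)$. Sorting by $u$ alone has risk at most $C(N^{-1/2}+\delta+\rho)$ over $\mathcal P$.*

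*(iii) Let $\rho=N^{-1/2}$, $\delta=0$ and $\Lambda=1$. Obtain $Q_h$ from the law in (ii) by making the coordinate $v_h$ uniform on $\{t:\rho^{-1}\le|t|\le\rho^{-1}+1\}$. Under each $Q_h$, $R_N\le CN^{-1/2}$. If $h$ is unknown and $p$ is sufficiently large in terms of $N$ and $\epsilon$, every estimator has worst-case risk at least $c$.*

By Theorem 2, the lists in (i) and (ii) are minimax up to $N^{o(1)}$, and they lead to different advice. With few covariates, a modified ranking is consistent even when the omitted term has fixed size (taking $\delta=0$). With $\log_2N$ or more Gaussian covariates, no method improves polynomially on the ranking by the working score.

In (ii), if $p$ is a large multiple of $\rho^{-2}+\log N$, then all units are pairwise incomparable with high probability. The bound from Dilworth's theorem is then vacuous, even when root-$N$ estimation is possible. Part (iii) shows that no estimator can attain Theorem 2 in general without information about the covariate law.

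## 5 Discussion

When prior knowledge about the propensity score is convex and invariant under recalibration, the choice of a ranking is, at the level of polynomial rates, the whole estimation problem. That choice can be made before any treatment or outcome is seen.

There are three limitations. First, Theorem 1 is an existence result. We give explicit lists only in examples, and no efficient general algorithm. Second, we assume strong overlap and bounded outcomes. Third, convexity excludes a single-index model with an unknown direction. Such a direction can be fitted on an independent sample and its error counted in $\delta$, but we do not claim that this two-step procedure is optimal.

# Supplementary Material

We use three elementary facts about a list. Deleting units cannot increase $T_\sigma(f)$. For functions with values in $[0,1]$,

$$
T_\sigma(f)=\int_0^1T_\sigma(1_{\{f>t\}})\,dt,\qquad
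T_\sigma(g)\le T_\sigma(f)+2\sum_i|g(X_i)-f(X_i)|. \tag{S.1}
$$

## S1 Proof of Lemma 1

By symmetry it suffices to treat the estimator of $E\{Y(1)\}$. Index the units by their position in the list. Write $y_j=Y_j(1)$, $\pi_j=\pi(X_j)$ and $b_j=b_1(X_j)$. The averages of the $y_j$ and of the $b_j$ are each within $N^{-1/2}$ of $E\{Y(1)\}$ in mean absolute error.

**(i)** Put $c_0=0$ and $c_j=c_{j-1}+Z_j(y_j-c_{j-1})$. Thus $c_j$ is the outcome of the last treated unit at or before position $j$. Let $H$ be the length of the initial run of controls. The weighted treated total differs from $\sum_jc_j$ by at most $H$, and $EH\le1/\epsilon$.

With $o_j=1/\pi_j-1$, we have the identity

$$
c_j-y_j=(Z_j/\pi_j-1)(y_j-c_{j-1})-o_j(c_j-c_{j-1}).
$$

Condition on the covariates, the list and the potential outcomes. The first terms on the right are martingale differences, and their sum has second moment at most $N/\epsilon$. Summation by parts gives

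$$
\Big|\sum_jo_j(c_j-c_{j-1})\Big|
=\Big|o_Nc_N+\sum_{j<N}c_j(o_j-o_{j+1})\Big|
\le\epsilon^{-1}+\epsilon^{-2}T_\sigma(\pi).
$$

This proves the bound involving $\pi$.

For the other bound, let $r_j$ be the length of the run of controls following position $j$. Let $\ell(j)$ be the last treated position at or before $j$. Then

$$
\sum_j(c_j-b_j)=\sum_j(1+r_j)Z_j(y_j-b_j)+\sum_{j>H}(b_{\ell(j)}-b_j)-\sum_{j\le H}b_j .
$$

Given the covariates and the list, $E(r_j)\le1/\epsilon$ and $E(1+r_j)^2\le2/\epsilon^2$. Given also the treatments, the terms of the first sum are independent and centred. That sum therefore has second moment at most $2N/\epsilon^2$. In the second sum, telescope each difference. The increment $b_{j+1}-b_j$ occurs at most $r_j$ times, so the expected absolute value is at most $ET_\sigma(b_1)/\epsilon$. The third sum is at most $H$.

**(ii)** Condition again on the covariates, the list and the potential outcomes. Consider a subclass of size $n\in[m,2m]$ on which $\pi$ has oscillation $\omega$. Its treatment vector is within total variation $n\omega$ of an i.i.d. Bernoulli vector with success probability in $[\epsilon,1-\epsilon]$.

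For the i.i.d. vector, the treated mean is unbiased for the subclass mean of the $y_j$, given that some unit is treated. The estimated subclass total therefore has bias at most $n\{n\omega+(1-\epsilon)^m\}$. Summing over subclasses bounds the bias by $4m^2T_\sigma(\pi)+1$. The totals are conditionally independent, and their variances sum to at most $2mN$. Dividing by $N$ completes the proof. ∎

## S2 Proof of Theorem 1

**(i)** Fix a sunflower. Let $U$ be the union of its core and a random set of petals, each included independently with probability $1/2$. Then $U\in\mathcal L$.

For each petal hit by the sample, consider its first unit in the list. Except for at most one petal, that unit has a predecessor, which lies outside the petal. The set $U$ separates these two units with probability $1/2$. The expected number of petals hit is

$$
\sum_j[1-\{1-Q(A_j)\}^n]\ge\tfrac12\sum_j\min\{1,nQ(A_j)\}.
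$$

Averaging over $U$ and taking the supremum over sunflowers proves (i).

**(ii)** By (S.1), it suffices to consider $f=1_U$ with $U\in\mathcal L$. Put $B=7W_n(1+\log n)^2$.

*Step 1: any $t$ upper sets generate few occupied cells.* Let $U_1,\dots,U_t\in\mathcal L$. For $S\subseteq\{1,\dots,t\}$, let $A_S$ be the set of points that belong to $U_i$ exactly when $i\in S$. Let $V_r$ be the set of points belonging to more than $r$ of the $U_i$. Then $V_r\in\mathcal L$, and for $|S|=r$,

$$
V_r\cup A_S=V_r\cup\bigcap_{i\in S}U_i\in\mathcal L .
$$

So the cells with $|S|=r$ are the petals of a sunflower with core $V_r$. There are $t+1$ values of $r$. Hence the expected number of cells hit by the sample is at most

$$
\sum_S\min\{1,nQ(A_S)\}\le(t+1)W_n. \tag{S.2}
$$

*Step 2: a good ranking against any given distribution of upper sets.* Let $\nu$ be a finitely supported probability on $\mathcal L$. We show that sorting on some finite-valued $s\in\mathcal M$ gives

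$$
\int ET_\sigma(1_U)\,\nu(dU)\le B. \tag{S.3}
$$

Draw $U_1,U_2,\dots$ independently from $\nu$, independently of the sample. Set $s=\sum_{t\le n}2^{-t}1_{U_t}$, which belongs to $\mathcal M$. Sorting on $s$ is lexicographic. For each $t\le n$, every cell generated by $U_1,\dots,U_t$ therefore occupies consecutive positions in the list.

For a pair of units, let $d$ be the $\nu$-probability that $U$ separates them. Let $\tau$ be the first $t$ for which $U_t$ separates them, with $\tau=\infty$ if there is none. Given the covariates, $\tau$ is geometric with parameter $d$. If $d>0$, then

$$
pr\{d(\tau-1)>3\log n\}\le n^{-3}.
$$

Outside an event of probability at most $1/n$, all pairs therefore satisfy $d\le(1+3\log n)/\tau$.

Let $n_t$ count the pairs of list neighbours with $\tau\le t$. For $t\le n$, this is one less than the number of occupied cells, so $En_t\le(t+1)W_n$ by (S.2). Also $n_t\le n$ for every $t$. Since $1/\tau=\sum_{t\ge\tau}1/\{t(t+1)\}$,

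$$
E\sum_{\text{neighbours}}\frac1\tau=\sum_{t\ge1}\frac{En_t}{t(t+1)}\le W_n(1+\log n)+1 .
$$

The exceptional event contributes at most $1$ to $E\sum_{\text{neighbours}}d$. Hence

$$
E\sum_{\text{neighbours}}d\le1+(1+3\log n)\{W_n(1+\log n)+1\}\le B .
$$

The left side is the average of the left side of (S.3) over $U_1,\dots,U_n$. Some realization of these sets therefore satisfies (S.3).

*Step 3: exchanging the order of play.* For a finite-valued $s\in\mathcal M$, define

$$
k_s(x,y)=n(n-1)\,pr(\text{unit 2 immediately follows unit 1}\mid X_1=x,X_2=y).
$$

Let $g_U(x,y)=|1_U(x)-1_U(y)|$. Then $ET_\sigma(1_U)=\langle k_s,g_U\rangle$ in $L^2(Q\otimes Q)$. Because $0\le k_s\le n^2$, the closed convex hull $\mathcal K$ of the $k_s$ is weakly compact.

Fix a finite family $\mathcal L_0\subseteq\mathcal L$. The image of $\mathcal K$ under $k\mapsto(\langle k,g_U\rangle)_{U\in\mathcal L_0}$ is compact and convex. Suppose that it missed $(-\infty,B]^{\mathcal L_0}$. Strict separation would then give a probability $\nu$ on $\mathcal L_0$ with $\int\langle k,g_U\rangle\,\nu(dU)>B$ for all $k\in\mathcal K$. This contradicts Step 2.

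Thus the weakly closed sets $\{k\in\mathcal K:\langle k,g_U\rangle\le B\}$ have the finite intersection property. By compactness, one $k$ lies in all of them. Choose a finite convex combination $\sum_lq_lk_{s_l}$ within norm distance $1$ of $k$. As $\|g_U\|\le1$, it satisfies

$$
\sum_lq_l\langle k_{s_l},g_U\rangle\le B+1\le8W_n(1+\log n)^2
$$

for every $U\in\mathcal L$. ∎

## S3 Proof of Theorem 2

### Upper bound

Since $P_X\le\Lambda Q$, the law $Q$ is a mixture in which $P_X$ has weight $1/\Lambda$. Among $n=\lceil2\Lambda N\rceil$ draws from $Q$, at least $N$ come from this component with probability at least $1/2$. On that event, the first $N$ such draws form an i.i.d. sample from $P_X$.

Deleting the other units cannot increase the variation. Theorem 1 therefore gives, for the observed sample and every $f\in\mathcal M$,

$$
\sum_lq_lET_{\sigma_l}(f)\le16W_n(1+\log n)^2\le CW_N(\log N)^2 .
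$$

By (S.1), the same bound with $2N\delta$ added holds for any function within $L^1(P_X)$ distance $\delta$ of $\mathcal M$. Apply Lemma 1(i) to $\pi$, or to $b_0$ and $b_1$, and average over $l$.

### Lower bound

Take $P_X=Q$, $b_0=0$ and Bernoulli outcomes. Put $\eta=\min(1/8,1/2-\epsilon)$. We may restrict estimators to $[-1,1]$. Suppose two priors on $\mathcal P$ induce data distributions at total variation distance at most $t$. The triangle inequality then gives

$$
2R_N\ge|E_0\Delta-E_1\Delta|-2t, \tag{S.4}
$$

where $E_0$ and $E_1$ denote the prior means. We obtain the three terms separately. Their maximum is at least one third of their sum.

*The term $N^{-1/2}$.* Take $\pi=1/2$ and $b_1=1/2\pm N^{-1/2}/4$. Le Cam's two-point bound gives $R_N\ge cN^{-1/2}$.

*The term $\delta$.* Use $s_0$ to partition $\mathcal X$ into $J$ sets of mass $1/J$. Attach independent fair signs $\xi$ to these sets. With $\gamma=\eta\delta$ and $\theta\in\{-1,1\}$, put

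$$
\pi=\tfrac12+\gamma\xi,\qquad \pi b_1=\tfrac14+\tfrac1{16}\theta\xi. \tag{S.5}
$$

Then $b_1\in[0,1]$, and $\pi$ is within $\delta$ of the constant $1/2\in\mathcal M$.

A unit that is alone in its set has the same law under both values of $\theta$. Hence $t\le N^2/J$. The prior mean of $\Delta$ is

$$
\frac{1/8-\theta\gamma/16}{1/4-\gamma^2},
$$

and its two values differ by at least $\gamma/2$. Letting $J\to\infty$ in (S.4) gives $R_N\ge\eta\delta/4$.

*The width term.* Let $k=\lceil2\sqrt{\log N}\rceil$. Choose a sunflower whose defining sum is at least $W_N/2$. By Assumption 2, we can replace each petal $A_j$ by a set $A_j'=A_j\cap\{s_0>t_j\}$ of mass

$$
a_j=e^{-k}\min\{Q(A_j),1/N\}.
$$

These sets still form a sunflower, because $U_0\cup A_j'=U_0\cup[(U_0\cup A_j)\cap\{s_0>t_j\}]$. Their total mass $a$ satisfies $e^{-k}W_N/(2N)\le a\le e^{-k}$.

Put $h=2\eta/k$ and $x_i=1/2-\eta+ih$ for $i=0,\dots,k$. Let $\nu_0$ give mass $2^{1-k}\binom ki$ to $x_i$ for even $i$, and let $\nu_1$ do the same for odd $i$. The finite difference formula shows that these two probabilities agree on polynomials of degree less than $k$. It also gives

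$$
\int\frac{(\nu_0-\nu_1)(dx)}{x}=2^{1-k}\frac{k!\,h^k}{x_0x_1\cdots x_k}\ge2(\eta/e)^k. \tag{S.6}
$$

Under prior $\theta\in\{0,1\}$, let $\pi$ equal an independent draw from $\nu_\theta$ on each $A_j'$. Let $\pi=1/2+\eta$ on $U_0$, and $\pi=1/2-\eta$ elsewhere. Every nontrivial upper level set of $\pi$ is the union of the core and some petals, so $\pi\in\mathcal M$. Set $b_1=1-1/(4\pi)$. This is an increasing function of $\pi$ with values in $[0,1]$, so $b_1\in\mathcal M$ too.

Given $X$, the three possible observations are $\{Z=0\}$, $\{Z=1,Y=0\}$ and $\{Z=1,Y=1\}$. Their probabilities are

$$
1-\pi,\qquad \tfrac14,\qquad \pi-\tfrac14,
$$

all affine in $\pi$. If every petal contains fewer than $k$ units, the likelihood is a product over petals of polynomials of degree less than $k$. The two data distributions then agree. Consequently,

$$
t\le\sum_j(Na_j)^k\le e^{-k(k-1)}Na\le Ne^{-k^2}\le N^{-3}.
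$$

By (S.6), the prior means of $\Delta$ differ by at least $(a/2)(\eta/e)^k$. Hence (S.4) gives

$$
R_N\ge\frac{W_N}{8N}\Big(\frac{\eta}{e^2}\Big)^k-N^{-3}.
$$

Since $R_N\ge cN^{-1/2}$, the last term can be absorbed at the cost of a constant. This proves the bound. The first and third constructions have $\pi,b_0,b_1\in\mathcal M$, which gives the additional claim for $\delta=0$. ∎

## S4 Proof of Theorem 3

The lower bound follows from Theorem 2. In this proof, constants may also depend on $a$ and on the constants in $W_n\asymp n^a$. By symmetry, it suffices to estimate

$$
E\{Y(1)\}=\sum_{l\ge0}\psi_l,\qquad \psi_l=E[ZY\{1-\pi(X)\}^l].
$$

Put $k=\lfloor\{(a-1/2)\log N\}^{1/2}\rfloor$ and $M=\lceil Ne^k\rceil$.

*Terms with $l\le k$.* Draw a score $s$ from the mixture in Theorem 1(ii) for $n=M$, and condition on it. Let $F$ be its distribution function under $Q$. Using the uniform tie-breaking variables $\zeta_i$, set

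$$
S_i=F\{s(X_i)-\}+\zeta_i\,Q\{s=s(X_i)\}.
$$

The $S_i$ are uniform on $[0,1]$ and produce the same list as $s$. Divide $[0,1]$ into $M$ equal intervals $I_r$. Let $\bar\pi$ be the conditional mean of $\pi$ given the interval.

In a hypothetical sample of size $M$, each interval holds exactly two units with probability at least $1/(2e)$. These units are then neighbours, drawn independently from the conditional law in that interval. By Jensen's inequality, $E|\pi-\bar\pi|$ is at most $2e/M$ times the expected variation of $\pi$ along this hypothetical list. Averaging over $s$ yields

$$
E|\pi-\bar\pi|\le CM^{a-1}(\log M)^2\le CN^{a-1}e^{-(1-a)k}(\log N)^2. \tag{S.7}
$$

Split the actual sample into disjoint groups $G_0,\dots,G_k$ of size $m=\lfloor N/(k+1)\rfloor$. Define

$$
D_{0r}=\frac Mm\sum_{i\in G_0}Z_iY_i1\{S_i\in I_r\},\qquad
D_{gr}=\frac Mm\sum_{i\in G_g}(1-Z_i)1\{S_i\in I_r\}\quad(g\ge1),
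$$

and put $\hat\psi_l=M^{-1}\sum_r\prod_{g=0}^lD_{gr}$. Given $s$, its mean is $E\{ZY(1-\bar\pi)^l\}$. This differs from $\psi_l$ by at most $lE|\pi-\bar\pi|$.

We have $ED_{gr}^2\le1+M/m$. For $r\ne r'$, we have $E(D_{gr}D_{gr'})=(1-1/m)ED_{gr}ED_{gr'}$. The products belonging to different intervals thus have nonpositive covariance, and

$$
\operatorname{var}(\hat\psi_l\mid s)\le M^{-1}(1+M/m)^{k+1}\le N^{a-3/2+o(1)}.
$$

Together with (S.7), this bounds the total mean absolute error for $l\le k$ by

$$
CN^{a-1}e^{-(1-a)k}(\log N)^3+N^{a/2-3/4+o(1)}. \tag{S.8}
$$

*Terms with $l>k$.* Draw a separate score from Theorem 1(ii) for $n=N$, and index the units by the resulting list. Put

$$
\hat\psi_l=\frac1N\sum_{j\le N-l}Z_jY_j\prod_{r=1}^l(1-Z_{j+r}),
$$

which is zero for $l\ge N$. Condition on the covariates and the list. Since $\sum_j|\pi_{j+r}-\pi_j|\le rT_\sigma(\pi)$, the mean of $\hat\psi_l$ differs from $N^{-1}\sum_{j\le N}\pi_jb_j(1-\pi_j)^l$ by at most

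$$
N^{-1}(1-\epsilon)^{l-1}\{l^2T_\sigma(\pi)+l\}.
$$

The summands are $l$-dependent, lie in $[0,1]$, and have means at most $(1-\epsilon)^l$. The conditional variance is therefore at most $(2l+1)(1-\epsilon)^l/N$. The sample average $N^{-1}\sum_j\pi_jb_j(1-\pi_j)^l$ has mean $\psi_l$ and standard deviation at most $(1-\epsilon)^lN^{-1/2}$.

Summing over $l>k$ bounds the mean absolute error by

$$
C\{N^{-1/2}+k^2(1-\epsilon)^kN^{a-1}(\log N)^2\}. \tag{S.9}
$$

Because $a>1/2$, both $-1/2$ and $a/2-3/4$ are smaller than $a-1$. So (S.8) and (S.9) are at most $N^{a-1}e^{-c\sqrt{\log N}}$ for large $N$. ∎

## S5 Proof of Proposition 1

For each list we bound $ET_\sigma(1_U)$ uniformly over $U\in\mathcal L$. The risk bounds then follow from (S.1) and Lemma 1(i). The upper bounds on $W_N$ follow from Theorem 1(i).

**(i)** Fix one cube of values of $v$. Let $t$ be the infimum of $u$ over the points of $U$ with $v$ in that cube, taking $t=1$ if there are none. Over this cube, $1_U$ is zero for $u<t$ and one for $u>t+\rho\sqrt p/m$. The number of changes within the cube is at most one plus the number of units in the intervening band. Including the changes between cubes,

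$$
ET_\sigma(1_U)\le2m^p+\Lambda N\rho\sqrt p/m\le C\{1+(N\rho)^{p/(p+1)}\}.
$$

For the lower bound on $W_N$, we may assume $N\rho\ge1$. Let $v^{(j)}$ be the centres of the cubes. Take the core $\{u>1/2\}$ and the petals

$$
A_j=\{1/2-\rho/(2m)+\rho\|v-v^{(j)}\|_2<u\le1/2\}.
$$

They are disjoint, and they form a sunflower by the triangle inequality. Each has volume $c\rho m^{-(p+1)}\ge c'/N$. Hence $W_N\ge c''m^p$.

**(ii)** For $U\in\mathcal L$, put $g(v)=\inf\{u:(u,v)\in U\}$, with $g(v)=1$ if the set is empty. The definition of $\mathcal M_\rho$ implies that $g$ is $\rho$-Lipschitz and that $U$ agrees with $\{u>g(v)\}$ almost everywhere. By the Gaussian Poincaré inequality, the symmetric difference of $U$ and $\{u>E_Qg\}$ has $Q$-mass $E_Q|g-E_Qg|\le\rho$. Sorting by $u$ and applying (S.1) gives $ET_\sigma(1_U)\le1+2\Lambda N\rho$.

For the lower bound, let $k=\lceil\log_2N\rceil\le p$. Take the core $\{u>1/2\}$ and, for $e\in\{-1,1\}^k$, the petal

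$$
A_e=\Big\{1/2-\rho\min_{i\le k}e_iv_i<u\le1/2\Big\}.
$$

The minimum is a $1$-Lipschitz function of $v$, so the union of the core and $A_e$ is an upper set. The petals lie over distinct orthants. They are therefore disjoint, and each has mass at most $2^{-k}\le1/N$.

With probability at least $1/2$, $\min_{i\le k}|v_i|>1/(2k)$. The total petal mass is thus at least $\rho/(4k)$, and $W_N\ge N\rho/(4k)$.

**(iii)** If $h$ is known, first list the units with $v_h<0$ and then the others, sorting each group by $u$. Given the sign of $v_h$, the law of $v$ is a product of laws with Poincaré constant at most one. The argument in (ii), applied in each group, gives $ET_\sigma(1_U)\le3+2N\rho$. Hence $R_N\le CN^{-1/2}$.

For unknown $h$, let $\xi=1$ if $u+\rho v_h>1/2$, and $\xi=-1$ otherwise. Under $Q_h$, $\xi$ equals the sign of $v_h$ almost surely. It is therefore a fair sign independent of $u$. Use (S.5) with this $\xi$ and $\gamma=\eta$. Then $\pi\in\mathcal M_\rho$, and the two values of $\Delta$ differ by at least $\eta/2$. The law of $(u,Z,Y)$ depends on neither $h$ nor $\theta$.

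Let $P_0$ be the data distribution in which $(u,Z,Y)$ has this law and is independent of $v\sim N(0,I_p)$. Give $h$ a uniform prior. For each $\theta$, the likelihood ratio of the resulting mixture to $P_0$ is $p^{-1}\sum_hL_h$.

Here $L_h$ depends only on the observed $(u_i,Z_i,Y_i)$ and the $h$th coordinates of the $v_i$. It is bounded by a constant depending only on $N$. Under $P_0$, given all $(u_i,Z_i,Y_i)$, the $L_h$ are i.i.d. with mean one. Both mixtures therefore approach $P_0$ in total variation as $p\to\infty$. By (S.4), the worst-case risk is at least $\eta/8$ for all sufficiently large $p$. ∎
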